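\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\var}{\operatorname{var}_2}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE\bf Optimal Feedback for Positive Infinite dimensional Systems\\ under a Pointwise State Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Quadratic Regulator (LQR) is solved in closed loop by the Riccati equation. We extend this synthesis to the pointwise state constraint $y\ge0$ in $L^2$, although the set of admissible states has in general no interior. We assume that the free evolution preserves positivity and that the control acts by multiplication, possibly on a subregion only. The value function then has a gradient at every point of the cone, the completion of squares is exact, and the optimal state is the only solution of the closed-loop equation. For parabolic equations on $\R^d$ with measurable coefficients, controlled everywhere, we compute the jump of the feedback at every state. The feedback is continuous at each state visited by an optimal trajectory after its initial time, yet no continuous optimal feedback exists when the state weight is coercive. For the heat equation it is H\"older continuous at these states with exponent $1/5$, which is sharp in every dimension.
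\end{abstract}

\section{Introduction}
Aubin-Frankowski and Bensoussan \cite{AB}, extending \cite{A}, attached an operator-valued kernel to the LQR of an infinite dimensional system in the setting of Lions \cite{Lions}. They recovered the Riccati feedback from this kernel, and proposed to treat state constraints through representer theorems. A representer theorem gives one open-loop solution for each initial state. This paper asks what becomes of the feedback when a constraint is imposed at all times and at all points of space.

For finite dimensional systems in discrete time, the constrained feedback is continuous and piecewise affine \cite{BMDP}. In continuous time, optimal controls are Lipschitz under regularity and independence conditions \cite{Hager}. In infinite dimension the cone $\{y\ge0\}$ of $L^2$ has empty interior, so that every admissible state is a boundary point. State-constrained value functions have been described as weak solutions \cite{CD} or viscosity solutions \cite{KS} of a Hamilton--Jacobi equation. Positivity constraints are the subject of \cite{CFG}, where an auxiliary problem with a relaxed constraint is solved. On the open-loop side, time regularity of optimal controls goes back to \cite{Las}. The closest work is that of Christof and Vexler \cite{CV}, preceded by \cite{CMV} in the elliptic case. They obtain regular adjoint states without a Slater point, when the bound is compatible with the differential operator. To our knowledge, neither a Riccati-type identity on the whole cone nor the continuity properties of the feedback were known.

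We obtain three results. Theorem~\ref{thm:1} gives the feedback and the identity for every positive evolution family, when the control acts by multiplication. Theorem~\ref{thm:2} identifies the points of continuity of the feedback for uniformly parabolic equations in divergence form on $\R^d$, controlled everywhere. Theorem~\ref{thm:3} gives the sharp H\"older exponent at the points of optimal trajectories for the heat equation, which is the example of \cite{AB}. The starting point is that the adjoint states of representer sums with nonnegative coefficients lie in a cone which is stable under pointwise minimum. Truncation in such a cone is a classical device of potential theory, see \cite{Pierre} for parabolic potentials. Here it takes the place of a constraint qualification.

Section~\ref{sec:LQR} states the problem and constructs the adjoint state. Section~\ref{sec:feedback} is devoted to the feedback in the abstract setting, and Section~\ref{sec:parabolic} to parabolic equations.

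\section{Linear Quadratic Regulator with a positivity constraint}\label{sec:LQR}

\subsection{Notation and setting of the problem}
Let $H=L^2(X)$ be a real separable Lebesgue space over a $\sigma$-finite measure, with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$ and cone of nonnegative functions $H_+$. We write $z=z^+-z^-$, and $\wedge$ for the pointwise minimum. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\Phi(t,s)$, $0\le s\le t\le T$, is an evolution family on $H$. Both $\Phi$ and its adjoint $\Phi^*$ are jointly strongly continuous, and $\Phi(t,s)H_+\subset H_+$.
\item[(A2)] $B(t)$ is the multiplication by $b(t,\cdot)$, where $b$ is bounded and measurable. The operators $M(t)\ge0$ are self-adjoint, uniformly bounded and strongly measurable, and $g\in L^2(0,T;H)$.
\end{itemize}
In the setting of \cite{AB,Lions}, $\Phi$ is generated by bounded, measurable and coercive operators $A(t)\in\mathcal L(V,V')$. Then (A1) holds if $z^+\in V$ and $\langle A(t)z^+,z^-\rangle\le0$ for all $z\in V$ \cite{ADO}. No smoothing is assumed, so that transport equations are allowed as well. The function $b$ may vanish on any set, and $M(t)$ may be nonlocal.

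Given $s\in[0,T]$, $x\in H_+$ and $v\in L^2(s,T;H)$, the state is
\begin{equation}\label{eq:state}
y(t)=\Phi(t,s)x+\int_s^t\Phi(t,r)B(r)v(r)\,dr,
\end{equation}
that is $\dot y+A(t)y=B(t)v$, $y(s)=x$. The pair $(y,v)$ is \emph{admissible from $(s,x)$} if $y(t)\in H_+$ for all $t\in[s,T]$. We minimize over such pairs
\begin{equation}\label{eq:cost}
J(s,x;v)=\int_s^T\big[\ell(t,y(t))+\tfrac12\|v(t)\|^2\big]dt,\qquad \ell(t,y)=\tfrac12(M(t)y,y)+(g(t),y),
\end{equation}
and we denote the minimum by $\cV(s,x)$. Tracking a target $y_d$ corresponds to $g=-My_d$. A one-sided bound by an uncontrolled trajectory reduces to this problem by translation.

By (A1) the null control is admissible. Hence there is a unique optimal pair $(y,u)$, and $J(s,x;u)\le J(s,x;0)$ gives
\begin{equation}\label{eq:apriori}
\|u\|_{L^2(s,T;H)}+\sup_t\|y(t)\|\le C(1+\|x\|).
\end{equation}
For $f\in L^2(s,T;H)$ we set $Gf(t)=\int_t^T\Phi^*(r,t)f(r)\,dr$, which is continuous in $t$.

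\subsection{Cone of excessive functions}
We call $q:[s,T]\to H_+$ \emph{excessive} if it has a majorant in $C([s,T];H)$ and
\[
q(t)\ge\Phi^*(r,t)q(r),\qquad s\le t\le r\le T.
\]
These functions form a convex cone $\cE_s$, which is stable under countable infima because $\Phi^*$ is positive. It contains $Gf$ for $f\ge0$. It also contains the adjoint states of constraints imposed at a single time $t_1$,
\begin{equation}\label{eq:atom}
t\mapsto\Phi^*(t_1,t)z\,\1_{t\le t_1},\qquad z\in H_+.
\end{equation}

\begin{lem}\label{lem:exc}
Let $q\in\cE_s$.

(i) The one-sided limits of $q$ exist in the norm of $H$, and $q(t+)\le q(t)\le q(t-)$. The function $q(\cdot+)$, with $q(T+):=q(T)$, is excessive and right-continuous, and it equals $q$ outside a countable set.

(ii) If $(y,v)$ is admissible from a time $r\ge s$, then
\begin{equation}\label{eq:E}
E(t)=(q(t),y(t))+\int_t^T(q,Bv)\,d\sigma
\end{equation}
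is nonincreasing and nonnegative on $[r,T]$.
\end{lem}

\begin{proof}
We use the following remark. If $a_n\wto a$, $\|(a_n-a)^-\|\to0$ and $a_n\le c_n$ with $c_n$ strongly convergent, then $a_n\to a$ strongly. Indeed $(a_n-a)^+\wto0$ and $\|(a_n-a)^+\|^2\le((a_n-a)^+,c_n-a)$.

As $r\downarrow t$, $\Phi^*(r,t)q(r)$ increases to some $a\le q(t)$. Since $\Phi(r,t)\to\Id$ strongly, $q(r)\wto a$. For $t<r<r'$ we have $q(r)\ge\Phi^*(r',r)q(r')$. Letting $r\downarrow t$ and then $r'\downarrow t$ shows that $\|(q(r)-a)^-\|\to0$. The remark gives $q(t+)=a$.

For $z\in H_+$ and $r_0<t$, the function $r\mapsto(q(r),\Phi(r,r_0)z)$ is nonincreasing on $[r_0,t)$. It is uniformly close to $(q(r),z)$ when $r_0$ is close to $t$. So $q(r)$ has a weak limit $a\ge q(t)$ as $r\uparrow t$. Letting $r'\uparrow t$ in $q(r)\ge\Phi^*(r',r)q(r')$ gives $q(r)\ge\Phi^*(t,r)a$, and the remark gives $q(t-)=a$. A function with one-sided limits has countably many discontinuities, and $q(t+)\ge\Phi^*(r,t)q(r+)$ for $t<r$. This proves (i).

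For $t<t'$, \eqref{eq:state} and $y(t)\ge0$ give
\[
(q(t'),y(t'))\le(q(t),y(t))+\int_t^{t'}(\Phi^*(t',\sigma)q(t'),Bv(\sigma))\,d\sigma .
\]
We sum over a partition whose mesh tends to $0$. By (i) and dominated convergence, $E$ is nonincreasing. Finally $E(T)\ge0$.
\end{proof}

\subsection{Solution of the dual problem}
Fix $s<T$ and $x\in H_+$. Let $(y,u)$ be the optimal pair, and set $f=My+g$ and $\bar q=G(f^+)$. We minimize over $\cE_s$
\begin{equation}\label{eq:dual}
D(q)=\tfrac12\int_s^T\|B(q-Gf)\|^2dt+(q(s),x).
\end{equation}

\begin{prop}\label{prop:dual}
The set $\mathcal Q$ of minimizers of $D$ such that $q\le\bar q$ is not empty. The number $(q(s),x)$ is the same for all $q\in\mathcal Q$, and $\mathcal Q$ contains a right-continuous function whose value at $s$ is the least one. For $q\in\mathcal Q$, the adjoint state $p=Gf-q$ satisfies
\begin{equation}\label{eq:opt}
u=-Bp\ \text{ a.e.},\qquad -G(f^-)\le p\le Gf,
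\end{equation}
and $E\equiv0$ along $(y,u)$. Moreover, for $r\in[s,T]$ and every control $v$ admissible from $(r,\tilde x)$,
\begin{equation}\label{eq:sub}
J(r,\tilde x;v)\ge J(r,y(r);u)+(p(r),\tilde x-y(r))+\tfrac12\int_r^T\|v-u\|^2dt.
\end{equation}
\end{prop}

\begin{proof}
Since $\bar q\ge Gf$, we have $|q\wedge\bar q-Gf|\le|q-Gf|$ pointwise. As $B$ is a multiplication and $x\ge0$,
\begin{equation}\label{eq:trunc}
D(q\wedge\bar q)\le D(q).
\end{equation}
So there is a minimizing sequence $q_n\le\bar q$, and we may assume that $q_n(s)\wto a$. By Mazur's lemma and the convexity of $D$, we may replace it by convex combinations such that $q_n(s)\to a$ a.e.\ on $X$ and $q_n$ converges a.e.\ on $(s,T)\times X$. The function $q(t)=\sup_m\inf_{n\ge m}q_n(t)$ is excessive, and it is a minimizer by dominated convergence. We record that
\begin{equation}\label{eq:closed}
q_n\le\bar q\text{ minimizing},\ \ q_n(s)\wto a\quad\Longrightarrow\quad a=q(s)\text{ for some }q\in\mathcal Q.
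\end{equation}
By strict convexity, $Bq$ is the same a.e.\ for all minimizers, hence so is $(q(s),x)$. It follows that $\mathcal Q$ is stable under countable infima. An essential infimum is attained along a countable subfamily, so some $q\in\mathcal Q$ has the least value at $s$. By Lemma~\ref{lem:exc}(i), we may replace it by $q(\cdot+)$.

Let $q\in\mathcal Q$, $p=Gf-q$, and let $\hat y$ be the state driven from $x$ by $\hat u=-Bp$. The optimality condition for $D$ on the cone $\cE_s$ reads
\[
(q_1(s),x)+\int_s^T(q_1,B\hat u)\,dt\ge0\quad\text{for all }q_1\in\cE_s,\qquad\text{with equality for }q_1=q.
\]
The choice \eqref{eq:atom} gives $(\hat y(t_1),z)\ge0$, so that $(\hat y,\hat u)$ is admissible. The equality means that $E(s)=0$ along this pair, hence $E\equiv0$ by Lemma~\ref{lem:exc}(ii). For any pair $(\tilde y,v)$ admissible from $(r,\tilde x)$, the same lemma gives
\begin{equation}\label{eq:lin}
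\int_r^T(f,\tilde y)\,dt=(Gf(r),\tilde x)+\int_r^T(Gf,Bv)\,dt\ge(p(r),\tilde x)-\int_r^T(\hat u,v)\,dt,
\end{equation}
with equality for $(\hat y,\hat u)$. Thus $\hat u$ is the unique minimizer of $\int_s^T[(f,\tilde y)+\frac12\|v\|^2]dt$ among the controls admissible from $(s,x)$. The first-order condition for \eqref{eq:cost} shows that $u$ minimizes the same functional, so $\hat u=u$. The bounds in \eqref{eq:opt} restate $0\le q\le\bar q$. Finally \eqref{eq:sub} follows from \eqref{eq:lin} and $\ell(t,\tilde y)\ge\ell(t,y)+(f,\tilde y-y)$.
\end{proof}

Proposition~\ref{prop:dual} yields a representer theorem for a continuum of constraints. Let $K^1$ be the kernel, considered in \cite{AB}, of the space of controlled trajectories $\zeta$ with $\zeta(s)=0$. The squared norm is $\int[(M\zeta,\zeta)+\|v\|^2]dt$, where $v$ is the control of least norm. Let $y^\circ$ be the unconstrained optimal state. For a partition $s=t_0<\dots<t_N=T$ set $z_n=q(t_n)-\Phi^*(t_{n+1},t_n)q(t_{n+1})\ge0$. Then, in this norm, as the mesh tends to $0$,
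\[
y-y^\circ=\lim\sum_{0<n<N}K^1(\cdot,t_n)z_n,\qquad\text{with}\quad\sum_{0<n<N}\Phi^*(t_n,s)z_n\le\bar q(s).
\]
Indeed the inner product of $\zeta$ with $y-y^\circ$ is $\int(q,Bv)dt$. Its inner product with the sum is the same integral with $q(t)$ replaced by $\Phi^*(t_n,t)q(t_n)$ on $[t_{n-1},t_n)$, and this function tends to $q$ in $L^2(s,T;H)$.

\section{Feedback associated with the constrained regulator}\label{sec:feedback}

\subsection{Identifying the feedback}
From now on $q$ is a right-continuous element of $\mathcal Q$ with least initial value, and $p=Gf-q$. We define
\begin{equation}\label{eq:defP}
\cP(s,x)=p(s),\qquad\cP(T,x)=0.
\end{equation}
The next theorem shows that this nonlinear map plays the part of the Riccati operator.

\begin{thm}\label{thm:1}
Assume (A1) and (A2). Let $s\in[0,T]$ and $x,\tilde x\in H_+$, with optimal controls $u,\tilde u$.

(i) We have $\|\cP(s,x)\|\le C(1+\|x\|)$ and
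\begin{gather}
\int_s^T\|\tilde u-u\|^2dt\le(\cP(s,\tilde x)-\cP(s,x),\tilde x-x),\label{eq:mono}\\
\lim_{\lambda\downarrow0}\frac{\cV(s,x+\lambda(\tilde x-x))-\cV(s,x)}{\lambda}=(\cP(s,x),\tilde x-x).\label{eq:gateaux}
\end{gather}

(ii) Every pair $(y,v)$ admissible from $(s,x)$ satisfies
\begin{equation}\label{eq:squares}
J(s,x;v)=\cV(s,x)+\tfrac12\int_s^T\|v(t)+B(t)\cP(t,y(t))\|^2dt.
\end{equation}

(iii) The optimal pair is the only admissible pair such that $v(t)=-B(t)\cP(t,y(t))$ for a.e.\ $t$.
\end{thm}

\begin{proof}
(i) The growth bound follows from \eqref{eq:apriori} and \eqref{eq:opt}. Adding \eqref{eq:sub} to the inequality obtained by exchanging $x$ and $\tilde x$ gives \eqref{eq:mono}.

Let $x_n=x+\lambda_n(\tilde x-x)$ with $\lambda_n\downarrow0$. By \eqref{eq:sub}, the quotient in \eqref{eq:gateaux} lies between $(\cP(s,x),\tilde x-x)$ and $(\cP(s,x_n),\tilde x-x)$. We may assume that $\cP(s,x_n)\wto\pi$. Denote by an index $n$ the objects attached to $x_n$. By \eqref{eq:mono}, $f_n\to f$ in $L^2(s,T;H)$. Hence $\bar q_n\to\bar q$ uniformly, and $D_n\to D$ uniformly on uniformly bounded subsets of $\cE_s$. It follows that $q_n\wedge\bar q$ is a minimizing sequence for $D$, whose values at $s$ tend weakly to $Gf(s)-\pi$. By \eqref{eq:closed} and Proposition~\ref{prop:dual}, $\pi\le\cP(s,x)$ and $(\pi,x)=(\cP(s,x),x)$. Thus $(\pi,\tilde x-x)\le(\cP(s,x),\tilde x-x)$, which proves \eqref{eq:gateaux}.

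(ii) Set $R(t)=J(t,y(t);v)-\cV(t,y(t))$, so that $R(T)=0$. For $t<r$, let $(y^t,u^t)$ be the optimal pair from $(t,y(t))$ and $p^t$ its adjoint state. By \eqref{eq:sub}, this pair remains optimal after time $r$. Therefore
\[
R(t)-R(r)=\int_t^r\big[\ell(\sigma,y)-\ell(\sigma,y^t)+\tfrac12\|v\|^2-\tfrac12\|u^t\|^2\big]d\sigma+\cV(r,y(r))-\cV(r,y^t(r)).
\]
With $e=y(r)-y^t(r)=\int_t^r\Phi(r,\sigma)B(v-u^t)\,d\sigma$, inequality \eqref{eq:sub} also gives
\begin{equation}\label{eq:two}
(p^t(r),e)\le\cV(r,y(r))-\cV(r,y^t(r))\le(\cP(r,y(r)),e).
\end{equation}
The functions $y^t,u^t,p^t$ are bounded in $H$, uniformly in $t$. So $|R(t)-R(r)|\le C\int_t^r(1+\|v\|^2+\|g\|)\,d\sigma$, and $R$ is absolutely continuous. The terms in $\ell$ contribute at most $C\int_t^r(1+\|g\|)\,d\sigma\int_t^r(1+\|v\|)\,d\sigma$, which is $o(r-t)$. We also note that, for any $\pi\in H$,
\[
\tfrac12\|v\|^2-\tfrac12\|u^t\|^2+(B\pi,v-u^t)=\tfrac12\|v+B\pi\|^2-\tfrac12\|u^t+B\pi\|^2.
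\]
By separability, almost every $t_0$ is a point of differentiability of $R$ and a Lebesgue point of $\|v+B\pi\|^2$ for all $\pi\in H$. Fix such a time and take $\pi=\cP(t_0,y(t_0))$.

First let $t=t_0$ and $r\downarrow t_0$. Since $p^t$ is right-continuous, $p^t(t)=\pi$ and $u^t=-Bp^t$, the left inequality in \eqref{eq:two} gives
\[
R(t_0)-R(r)\ge\tfrac12\int_{t_0}^r\|v+B\pi\|^2d\sigma-o(r-t_0).
\]
Next let $r=t_0$ and $t\uparrow t_0$. The right inequality gives
\[
R(t)-R(t_0)\le\tfrac12\int_t^{t_0}\|v+B\pi\|^2d\sigma+o(t_0-t).
\]
Hence $-\dot R(t_0)=\frac12\|v(t_0)+B(t_0)\pi\|^2$. In particular the integrand in \eqref{eq:squares} is measurable, and we obtain (ii) by integration. Statement (iii) follows from (ii).
\end{proof}

Identity \eqref{eq:squares} is the equation
\[
-\partial_t\cV+\langle A(t)x,D\cV\rangle+\tfrac12\|B(t)D\cV\|^2=\ell(t,x),\qquad\cV(T,\cdot)=0,
\]
on $H_+$, read along trajectories as the Riccati equation is in \cite{AB}. Any other pair $(\cV_1,\cP_1)$ satisfying \eqref{eq:squares} has $\cV_1\le\cV$, with equality wherever its closed loop has an admissible solution.

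\subsection{Dependence on the state}
In the rest of the paper $B=\Id$. Then $p$ is the right-continuous version of $-u$, so that the decoupling property
\begin{equation}\label{eq:decouple}
p(t)=\cP(t,y(t))
\end{equation}
holds at every time along an optimal trajectory.

For $s\le t\le r\le T$ we set $q_r(t)=q(t)-\Phi^*(r,t)q(r)$. This function is excessive on $[s,r]$, and it accounts for the constraints met up to time $r$. We claim that
\begin{gather}
p(t)=\Phi^*(r,t)p(r)+\int_t^r\Phi^*(\sigma,t)f\,d\sigma-q_r(t),\label{eq:loc1}\\
(q_r(s),x)=\int_s^r(q_r,p)\,dt,\label{eq:loc2}\\
0\le q_r(t)\le\Phi^*(r,t)\big(p(r)^+\big)+\int_t^r\Phi^*(\sigma,t)f^+d\sigma.\label{eq:loc3}
\end{gather}
The first relation is the definition of $p$. The second follows from $E(s)=E(r)$ and \eqref{eq:state}. For the third, let $q_1=q$ on $[r,T]$ and
\[
q_1(t)=\Phi^*(r,t)\big(q(r)+p(r)^+\big)+\int_t^r\Phi^*(\sigma,t)f^+d\sigma,\qquad t<r.
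\]
Then $q_1\in\cE_s$ and $q_1\ge Gf$ on $[s,r)$. As in \eqref{eq:trunc}, $q\wedge q_1$ minimizes $D$. So $q\le q_1$ a.e., and then everywhere by right-continuity.

Fix $s<T$ and $x\in H_+$, with adjoint state $p$, and write $\pi=\cP(s,x)$. We introduce
\begin{align*}
\Theta(\tau)&=\|(\pi-x/\tau)^+\|,\\
\omega(\tau)&=\sqrt\tau+\sup_{s\le t\le r\le s+\tau}\Big(\|p(r)-\pi\|+\|\Phi(r,t)\pi^+-\pi^+\|+\sum_\pm\|\Phi^*(r,t)\pi^\pm-\pi^\pm\|\Big).
\end{align*}
As $\tau\downarrow0$, we have $\omega(\tau)\to0$ and $\Theta(\tau)\to\|\pi^+\1_{\{x=0\}}\|$.

\begin{prop}\label{prop:mod}
Assume (A1), (A2) and $B=\Id$. Let $\tilde x\in H_+$ with $\delta=\|\tilde x-x\|\le1$, and set $\Lambda=\|\cP(s,\tilde x)-\pi\|$. For $0<\tau\le T-s$ and $\kappa\ge2$,
\begin{equation}\label{eq:mod}
\Lambda\le\frac{\kappa}{\kappa-1}\Theta(\kappa\tau)+C\Big(\omega(\tau)+\frac\delta\tau+\sqrt{\frac{\Lambda\delta}{\tau}}\Big),
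\end{equation}
where $C$ depends only on the data and on a bound for $\|x\|$. In particular
\begin{equation}\label{eq:upper}
\limsup_{H_+\ni\tilde x\to x}\|\cP(s,\tilde x)-\cP(s,x)\|\le\|\cP(s,x)^+\1_{\{x=0\}}\|.
\end{equation}
\end{prop}

\begin{proof}
A tilde marks the objects attached to $\tilde x$. By \eqref{eq:mono} there is $r\in(s,s+\tau)$ with $\|\tilde p(r)-p(r)\|^2\le\Lambda\delta/\tau$. Set $\varepsilon=\omega(\tau)+\sqrt{\Lambda\delta/\tau}$, and write $O(\varepsilon)$ for elements of $H$ of norm at most $C\varepsilon$. By \eqref{eq:loc1} and \eqref{eq:loc3}, for $t\in[s,r]$,
\[
\tilde p(t)=\pi-\tilde q_r(t)+O(\varepsilon),\qquad0\le\tilde q_r(t)\le\pi^++O(\varepsilon).
\]
With $z=\tilde q_r(s)$, this gives
\begin{equation}\label{eq:z}
\Lambda\le\|z\|+C\varepsilon,\qquad\|z\|^2\le(z,\pi^+)+C\varepsilon\|z\|.
\end{equation}
Since $\tilde q_r$ is excessive, $(\tilde q_r(t),\Phi(t,s)\pi^+)\le(z,\pi^+)$. Consequently
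\[
(\tilde q_r(t),\tilde p(t))\le(z,\pi^+)-\|\tilde q_r(t)\|^2+C\varepsilon\|\tilde q_r(t)\|\le(z,\pi^+)+C\varepsilon^2,
\]
and \eqref{eq:loc2} yields $(z,\tilde x)\le\tau[(z,\pi^+)+C\varepsilon^2]$. Dividing by $\kappa\tau$ and using $z\ge0$, we get
\[
\Big(1-\frac1\kappa\Big)(z,\pi^+)\le\Big(z,\pi^+-\frac{\tilde x}{\kappa\tau}\Big)+C\varepsilon^2\le\|z\|\Big(\Theta(\kappa\tau)+\frac{\delta}{\kappa\tau}\Big)+C\varepsilon^2.
\]
We insert this in \eqref{eq:z} and solve the quadratic inequality for $\|z\|$, which proves \eqref{eq:mod}. As $\Lambda$ is bounded, \eqref{eq:upper} follows by letting $\delta\to0$, then $\tau\to0$, then $\kappa\to\infty$.
\end{proof}

\section{Control of parabolic equations}\label{sec:parabolic}
We now take
\begin{equation}\label{eq:parab}
H=L^2(\R^d),\qquad A(t)=-\operatorname{div}(a(t,\xi)\nabla),\qquad B=\Id,
\end{equation}
where $d\ge1$ and the matrix $a$ is symmetric, bounded, measurable and uniformly elliptic. The data $M$ and $g$ are as in (A2). By Aronson's theorem \cite{Aronson}, $\Phi(t+\tau,t)$ has an integral kernel $\Gamma$ such that
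\begin{equation}\label{eq:gauss}
C^{-1}\tau^{-d/2}e^{-C|\xi-\eta|^2/\tau}\le\Gamma(\xi,\eta)\le C\tau^{-d/2}e^{-|\xi-\eta|^2/(C\tau)}.
\end{equation}
Pointwise values of $\Phi(t+\tau,t)x$ are those given by this kernel.

\subsection{Points of continuity of the feedback}

\begin{lem}\label{lem:inward}
Let $s<T$ and $x\in H_+$. If $\tau^{-1}\Phi(s+\tau,s)x\to0$ a.e.\ on a set $F$ as $\tau\downarrow0$, then $\cP(s,x)\le0$ a.e.\ on $F$. This applies to every open set on which $x$ vanishes.
\end{lem}

\begin{proof}
The constraint at time $s+\tau$ reads
\[
\frac1\tau\int_s^{s+\tau}\Phi(s+\tau,t)p(t)\,dt\le\frac1\tau\Phi(s+\tau,s)x.
\]
The left side tends to $\cP(s,x)$ in $H$, hence a.e.\ along a sequence. The last assertion follows from the upper bound in \eqref{eq:gauss}.
\end{proof}

The lemma can fail on a zero set without interior, because diffusion may feed such a set at a positive rate. This is the source of the discontinuities below.

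\begin{thm}\label{thm:2}
Assume \eqref{eq:parab} and (A2), and let $s<T$.

(i) For every $x\in H_+$,
\begin{equation}\label{eq:jump}
\limsup_{H_+\ni\tilde x\to x}\|\cP(s,\tilde x)-\cP(s,x)\|=\|\cP(s,x)^+\1_{\{x=0\}}\|.
\end{equation}

(ii) Let $(y,u)$ be the optimal pair from any $(s,x)$. Then $\cP(t,\cdot)$ is continuous at $y(t)$ for every $t\in(s,T]$, and $u\in C([s,T];H)$.

(iii) Every $x\in H_+$ with $\cP(s,x)^+\ne0$ is a limit of points of discontinuity of $\cP(s,\cdot)$. Such states exist if $M(t)\ge m\Id$ for some $m>0$. In that case no continuous map $[0,T]\times H_+\to H$ generates all the optimal controls in feedback form.
\end{thm}

\begin{proof}
(i) Let $O_n$ be open sets containing $F=\{x=0\}$, with $|O_n\setminus F|\to0$. Then $x_n=x\1_{\R^d\setminus O_n}$ tends to $x$, and $\cP(s,x_n)\le0$ on $F$ by Lemma~\ref{lem:inward}. So equality holds in \eqref{eq:upper}.

(ii) Fix $t_*\in(s,T)$ and let $F=\{y(t_*)=0\}$. We first show that $y(t_*)$ vanishes to second order, in the mean, at almost every point of $F$.

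Let $\cM$ be the Hardy--Littlewood maximal operator, which is bounded on $H$. By \eqref{eq:opt} and \eqref{eq:gauss}, $|p(t)|\le U:=C\int_s^T\cM f(r)\,dr$ for all $t$, and $U\in H$. With $W=C\cM U\in H$, we deduce
\begin{equation}\label{eq:W}
|y(r)-\Phi(r,t)y(t)|\le(r-t)W\quad\text{a.e.},\qquad s\le t\le r\le T.
\end{equation}
Set $\rho_j=2^{-j}\sqrt{t_*-s}$ for $j\in\mathbb Z$, and $t_j=t_*-\rho_j^2$ for $j\ge0$. For a.e.\ $\xi\in F$ we have $W(\xi)\le\cM W(\xi)<\infty$ and $[\Phi(t_*,t_j)y(t_j)](\xi)\le\rho_j^2W(\xi)$ for all $j\ge0$. Fix such a point, and let $S_j$ be the ball with center $\xi$ and radius $\rho_j$. Since $y\ge0$, the lower bound in \eqref{eq:gauss} gives, for each integer $n\ge1$,
\begin{equation}\label{eq:past}
\int_{S_{j-n}}y(t_j)\le C_n\,\rho_j^{d+2}\,W(\xi),\qquad j\ge0.
\end{equation}
Define
\[
m_j=\rho_j^{-d-2}\sup_{k\ge\max(j,0)}\int_{S_j}y(t_k).
\]
By the Cauchy--Schwarz inequality, $\sup_{j\le0}m_j<\infty$. For $k\ge j\ge0$, \eqref{eq:W} gives
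\[
\int_{S_j}y(t_k)\le\big(\Phi^*(t_k,t_j)\1_{S_j},y(t_j)\big)+C\rho_j^{d+2}\cM W(\xi).
\]
As $t_k-t_j\le\rho_j^2$, the function $\Phi^*(t_k,t_j)\1_{S_j}$ is at most $C$ everywhere, and at most $Ce^{-c4^i}$ on $S_{j-i}\setminus S_{j-i+1}$, for some $c>0$. Using \eqref{eq:past} on $S_{j-n}$, we obtain
\[
m_j\le C_n\cM W(\xi)+C\sum_{i>n}e^{-c4^i}2^{i(d+2)}m_{j-i}.
\]
We choose $n$ so that the coefficients of the $m_{j-i}$ add up to at most $1/2$. By induction, $\sup_jm_j<\infty$. Since $y(t_k)\to y(t_*)$, almost all of $F$ is covered by the closed sets
\[
F_L=\Big\{\xi:\ \int_{|\eta-\xi|<\rho}y(t_*,\eta)\,d\eta\le L\rho^{d+2}\text{ for all }\rho>0\Big\},\qquad L\in\mathbb N.
\]

We improve this bound by an argument of Calder\'on and Zygmund \cite{CZ}. Let $\xi\in F_L$ be a density point of $F_L$, and $0<\epsilon<1$. For small $\rho$, the ball with center $\xi$ and radius $\rho$ is covered by $C\epsilon^{-d}$ balls of radius $\epsilon\rho$ centered in $F_L$. The integral of $y(t_*)$ over it is thus at most $CL\epsilon^2\rho^{d+2}$, and so it is $o(\rho^{d+2})$. Summing the upper bound \eqref{eq:gauss} over dyadic annuli, we find $[\Phi(t_*+\tau,t_*)y(t_*)](\xi)=o(\tau)$. Lemma~\ref{lem:inward} and \eqref{eq:decouple} now give
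\begin{equation}\label{eq:sign}
p(t_*)=\cP(t_*,y(t_*))\le0\quad\text{a.e.\ on }F.
\end{equation}
By (i), $\cP(t_*,\cdot)$ is continuous at $y(t_*)$. At time $T$ this is trivial.

We turn to the continuity of $u=-p$. On $F$ we have
\[
\int_{t_*-\tau}^{t_*}\Phi(t_*,t)p(t)\,dt=\Phi(t_*,t_*-\tau)y(t_*-\tau)\ge0,
\]
so $p(t_*-)\ge0$ on $F$. The jump $p(t_*)-p(t_*-)=q(t_*-)-q(t_*)$ is nonnegative by Lemma~\ref{lem:exc}. It therefore vanishes on $F$, by \eqref{eq:sign}. It is orthogonal to $y(t_*)$ because $E\equiv0$, so it vanishes outside $F$ as well. Finally $p$ is right-continuous, and $p(T-)=0$ by \eqref{eq:opt}.

(iii) We omit $s$ from the notation. The proof rests on a weak continuity property. Let $h,h_k\in H_+$ and $\phi_k\in H$ be such that, for a set $Z$ of finite measure,
\[
h_k\ge h/2,\qquad|h_k-h|+|\phi_k|\le Ch\1_Z,\qquad h_k\wto h,\qquad\phi_k\wto\phi.
\]
We claim that, along a subsequence,
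\begin{equation}\label{eq:weak}
(\cP(h_k),\phi_k)\to(\cP(h),\phi).
\end{equation}
Let $p_k,p$ be the adjoint states of $h_k,h$. By \eqref{eq:loc2}, the function $q_r$ attached to $h_k$ satisfies $(q_r(s),h)\le2(q_r(s),h_k)\le C(r-s)$. Hence, by \eqref{eq:loc1}, uniformly in $k$ and in $|\psi|\le Ch$,
\begin{equation}\label{eq:shift}
(\cP(h_k),\psi)=(p_k(r),\Phi(r,s)\psi)+O(\sqrt{r-s}).
\end{equation}
The same holds for $h$ and $p$. For $r>s$, the operator $\Phi(r,s)\1_Z$ is Hilbert--Schmidt by \eqref{eq:gauss}. Taking $\psi=h_k-h$ and letting $k\to\infty$, then $r\downarrow s$, we obtain $(\cP(h_k)-\cP(h),h_k-h)\to0$. By \eqref{eq:mono}, along a subsequence, $p_k(r)\to p(r)$ for a.e.\ $r$. Then \eqref{eq:shift} with $\psi=\phi_k$ proves \eqref{eq:weak}.

Now let $\cP(x)^+\ne0$. If $\cP(x)^+\1_{\{x=0\}}\neq0$, then $x$ is itself a point of discontinuity. Otherwise there is a set $Z_0$, of arbitrarily small measure, such that $\alpha_0:=(\cP(x),x\1_{Z_0})>0$. Starting from $x_0=x$, with $\theta_n=2^{-n-1}$, we construct sets $Z_{n+1}\subset Z_n$ and states
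\[
x_{n+1}=\tfrac12x_n\ \text{ on }Z_{n+1},\qquad x_{n+1}=\frac{1+\theta_n}{2\theta_n}\,x_n\ \text{ on }Z_n\setminus Z_{n+1},\qquad x_{n+1}=x_n\ \text{ elsewhere}.
\]
To choose $Z_{n+1}$, let it run through subsets of $Z_n$ whose indicators tend weakly to $(1-\theta_n)\1_{Z_n}$. The corresponding states $x_{n+1}$ tend weakly to $x_n$. Since $x=2^nx_n$ on $Z_n$, \eqref{eq:weak} applies with $h=x_n$ and the test functions $x\1_{Z_{n+1}}$. So we can select $Z_{n+1}$ such that
\[
\alpha_{n+1}:=(\cP(x_{n+1}),x\1_{Z_{n+1}})\ge(1-\theta_n)^2\alpha_n.
\]
Then $\inf_n\alpha_n>0$. We have $0\le x_n\le2x$, and $x_n$ converges pointwise, hence in $H$. Its limit $x_\infty$ vanishes on $Z_\infty=\bigcap_nZ_n$, and $\|x_\infty-x\|\le\|x\1_{Z_0}\|$ is as small as we wish. If $\cP$ were continuous at $x_\infty$, we would get $(\cP(x_\infty),x\1_{Z_\infty})>0$, which contradicts \eqref{eq:jump}.

Suppose that $M\ge m\Id$, and take $x\in H_+$, $x\ne0$. The unconstrained value at $\lambda x$ is a quadratic polynomial in $\lambda$ with positive leading coefficient. So $\cV(s,\lambda x)\to\infty$, and by \eqref{eq:sub}, $(\cP(\lambda x),\lambda x)\ge\cV(s,\lambda x)-\cV(s,0)>0$ for large $\lambda$. Finally, suppose that a continuous map $\mathcal F$ satisfies $u(t)=\mathcal F(t,y(t))$ a.e.\ for all optimal pairs. Letting $t\downarrow s$ gives $\mathcal F(s,\cdot)=-\cP(s,\cdot)$, which is not continuous.
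\end{proof}

Statement (ii) is the property needed when the state is measured with errors. Suppose that a trajectory $y_\epsilon$ starting from $x$ is driven by the control $-\cP(t,\hat y(t))$, where $\hat y(t)\in H_+$ and $\|\hat y(t)-y_\epsilon(t)\|\le\epsilon\le1$. This control is bounded, by Theorem~\ref{thm:1}(i) and Gronwall's lemma. By \eqref{eq:mono},
\[
\tfrac12\tfrac{d}{dt}\|y_\epsilon-y\|^2\le-(\cP(t,\hat y)-\cP(t,y),y_\epsilon-y)\le C\epsilon .
\]
Thus $\|y_\epsilon-y\|\le C\sqrt\epsilon$, and the applied control tends to the optimal one at every time $t>s$ as $\epsilon\to0$.

\subsection{Example of the heat equation: the exponent $1/5$}
For the scalar system $\dot y=u$ with $\ell(t,y)=y$, one finds $\cP(s,x)=\min(\sqrt{2x},T-s)$, which has H\"older exponent $1/2$. Diffusion lowers this exponent. By Theorem~\ref{thm:2}(iii), an estimate can in general hold only if one of the two states is suitably restricted.

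\begin{thm}\label{thm:3}
Assume \eqref{eq:parab} with $A=-\Delta$, and (A2). Let $y$ be the optimal state from $(s,x)$ and let $I\subset(s,T)$ be compact. For all $t\in I$ and all $\tilde x\in H_+$ with $\|\tilde x-y(t)\|\le1$,
\begin{equation}\label{eq:holder}
\|\cP(t,\tilde x)-\cP(t,y(t))\|\le C\|\tilde x-y(t)\|^{1/5},
\end{equation}
where $C$ depends only on the data, $s$, $I$ and a bound for $\|x\|$. For every $d\ge1$, the exponent cannot be increased, even for $M=\Id$ and smooth $g$ and $x$.
\end{thm}

\begin{proof}
We show that the functions $\omega$ and $\Theta$ attached to $(t,y(t))$ are $O(\tau^{1/4})$. In Steps 1 to 3, norms in time are taken on a compact neighborhood of $I$ in $(s,T)$, and $\tau$ is small.

\emph{Step 1: regularity of $y$.} We use difference quotients, as in \cite{Brezis,Las} for time and \cite{Frehse} for space. Let $Y=H^1_t(L^2)\cap L^2_t(H^2)$. By parabolic regularity, $y$ belongs to $Y$ locally in time. If $\phi\in Y$ has compact support in time and $y+\phi\ge0$, optimality gives
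\begin{equation}\label{eq:VI}
\mathfrak a(y,\phi)+\int(f,\phi)\,dt\ge0,\qquad\mathfrak a(y,\phi):=\int\big[(\dot y,\dot\phi)+(\Delta y,\Delta\phi)\big]dt,
\end{equation}
because the cross terms in $(\dot y-\Delta y,\dot\phi-\Delta\phi)$ form a time derivative.

Let $\chi(t)\in[0,1]$ be a smooth cutoff, $\partial_hy=(y(\cdot+h)-y)/h$ and $w=\chi\partial_hy$. The choice $\phi=\frac{h^2}2\partial_{-h}(\chi w)$ is allowed, since $y+\phi$ is a convex combination of translates of $y$. It gives
\[
\mathfrak a(w,w)-\int\dot\chi^2\|\partial_hy\|^2dt=\mathfrak a(\partial_hy,\chi w)\le\|f\|_{L^2_t(L^2)}\|\partial_t(\chi w)\|_{L^2_t(L^2)}.
\]
So $\mathfrak a(w,w)$ is bounded as $h\to0$, and $\dot y\in Y$ locally.

Next we take $\phi=\chi(e^{h\Delta}y-y)$ in \eqref{eq:VI}, divide by $h$ and let $h\downarrow0$. Since $\chi$ is arbitrary, we find $\|\nabla\Delta y\|^2\le\|f-\ddot y\|\,\|\Delta y\|$ at a.e.\ time. Altogether,
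\begin{equation}\label{eq:reg}
y\in H^2_t(L^2)\cap H^1_t(H^2)\cap L^4_t(H^3),\qquad p=\Delta y-\dot y\in H^1_t(L^2)\cap L^2_t(H^1).
\end{equation}

\emph{Step 2: estimate of $\omega$.} Fix $t\in I$ and let $\pi=p(t)$. By \eqref{eq:reg}, $\|p(r)-\pi\|\le C|r-t|^{1/2}$, and there is $t'\in(t,t+\sqrt\tau)$ with $\|\nabla p(t')\|\le C\tau^{-1/4}$. Comparing $\pi^\pm$ with $p(t')^\pm\in H^1$, we obtain for $0\le\sigma\le\tau$
\[
\|e^{\sigma\Delta}\pi^\pm-\pi^\pm\|\le2\|\pi-p(t')\|+\sqrt\sigma\,\|\nabla p(t')\|\le C\tau^{1/4}.
\]
Hence $\omega(\tau)\le C\tau^{1/4}$.

\emph{Step 3: estimate of $\Theta$.} For a continuous function $v$ on $\R$, let $\var(v)^2$ be the supremum of $\sum_j|v(\xi_{j+1})-v(\xi_j)|^2$ over finite increasing sequences. We claim that, if $w\in C^2(\R)$ is nonnegative and $w''$ vanishes at infinity, then
\begin{equation}\label{eq:1D}
\int_\R\big((w''-w/\tau)^+\big)^2d\xi\le24\sqrt\tau\,\var(w'')^2.
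\end{equation}
Consider the intervals $[j\sqrt\tau,(j+1)\sqrt\tau]$ on which $w''-w/\tau$ has a positive maximum. Let $\xi_j$ be a maximum point and $\beta_j=w''(\xi_j)$. Then $w(\xi_j)\le\tau\beta_j$, and the integral is at most $\sqrt\tau\sum_j\beta_j^2$.

Take finitely many of these indices, all congruent modulo $6$. Let $j<k$ be consecutive among them, and $\beta=\max(\beta_j,\beta_k)$. We have $\xi_k-\xi_j\ge5\sqrt\tau$. If $w''\ge\beta/2$ on $[\xi_j,\xi_k]$, the value of $w$ at the midpoint would be at most $\tau\beta-\frac{25}{16}\tau\beta<0$. So $w''$ oscillates by at least $\beta_j/2$ on $[\xi_j,\xi_k]$. For the last index the same holds on $[\xi_j,\infty)$. Each of the six classes thus contributes at most $4\var(w'')^2$ to $\sum_j\beta_j^2$, which proves \eqref{eq:1D}.

For $v\in H^1(\R)$, the square of an increment of $v$ is at most twice the absolute increment of $v|v|$. Therefore
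\begin{equation}\label{eq:var}
\sup|v|^2\le\var(v)^2\le4\|v\|_{L^2}\|v'\|_{L^2}.
\end{equation}
This is the inequality behind Peetre's embedding of $B^{1/2}_{2,1}$ into the functions of bounded quadratic variation \cite{Peetre}.

Fix a small $h_0>0$. By \eqref{eq:reg} there are times $t_k\in(t,t+2^{-k}h_0)$, $k\ge0$, such that
\[
\|y(t_k)\|_{H^3}\le C2^{k/4},\qquad\|y(t_k)-y(t)\|_{H^2}\le C2^{-k/2}.
\]
Telescoping along these times, we write $\partial_i^2y(t)=\sum_kv_k$ with $\|v_k\|\,\|\nabla v_k\|\le C2^{-k/4}$. We apply \eqref{eq:var} on the lines parallel to the $i$-th axis. By the Cauchy--Schwarz inequality, $\var(v_k)$ has norm at most $C2^{-k/8}$ in $L^2$ of the other $d-1$ variables. So, on almost every line, the series converges uniformly to a continuous function vanishing at infinity, and $\var(\partial_i^2y(t))$ is bounded in $L^2$ of the other variables. Integrating \eqref{eq:1D} over the lines, we obtain
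\[
\|(\partial_i^2y(t)-y(t)/\tau)^+\|\le C\tau^{1/4},\qquad1\le i\le d.
\]
Moreover $0\le y(t+\tau)=y(t)+\tau\dot y(t)+O(\tau^{3/2})$ in $H$, so that $\|(-\dot y(t)-y(t)/\tau)^+\|\le C\tau^{1/2}$. Since $\pi=\Delta y(t)-\dot y(t)$, adding these $d+1$ bounds gives $\Theta(\tau/(d+1))\le C\tau^{1/4}$.

\emph{Step 4: conclusion.} We apply \eqref{eq:mod} at $(t,y(t))$ with $\kappa=2$, and absorb the square root by Young's inequality. This gives $\Lambda\le C(\tau^{1/4}+\delta/\tau)$. For small $\delta$, the choice $\tau=\delta^{4/5}$ proves \eqref{eq:holder}. For the other values of $\delta\le1$, it suffices that $\Lambda$ is bounded.

\emph{Step 5: sharpness.} Let $\varphi\ge0$ be smooth with compact support and equal to $1$ on $[-1,1]^d$. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,T/2]$ and to $0$ near $T$. Set $M=\Id$ and
\[
y(t,\xi)=\chi(t)\,\xi_1^2\,\varphi(\xi),\qquad p=\Delta y-\dot y,\qquad g=-\dot p-\Delta p-y.
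\]
Then $p=G(y+g)$, so $(y,-p)$ is optimal from $(0,y(0))$ without the constraint. Since $y\ge0$, it is optimal with the constraint too. For $0<t<T/2$, \eqref{eq:decouple} gives $\cP(t,y(t))=2$ on $(-1,1)^d$.

For $0<\rho<1$, let $O=(-\rho,\rho)\times(-1,1)^{d-1}$ and $\tilde x=y(t)\1_{\R^d\setminus O}$. By Lemma~\ref{lem:inward}, $\cP(t,\tilde x)\le0$ on $O$. Hence
\[
\|\cP(t,\tilde x)-\cP(t,y(t))\|\ge2\rho^{1/2},\qquad\text{whereas}\qquad\|\tilde x-y(t)\|\le C\rho^{5/2}.
\]
Letting $\rho\to0$ rules out every exponent larger than $1/5$.
\end{proof}

\section*{Conclusion}
For positive systems whose control acts by multiplication, Theorem~\ref{thm:1} shows that the closed-loop solution of the LQR recalled in \cite{AB} survives the constraint $y\ge0$, with a monotone map in place of the Riccati operator. For the fully actuated parabolic equations on $\R^d$ considered here, this map is in general discontinuous. It is nevertheless continuous at the states that optimal trajectories visit after their initial time, with sharp H\"older exponent $1/5$ for the heat equation. Our continuity results use $B=\Id$, and we have not treated boundary controls or two-sided constraints. The truncation \eqref{eq:trunc} only requires the dual cost to be computed pointwise, which suggests Neumann boundary control as the next case to examine.

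\begin{thebibliography}{99}

\bibitem{AB}
Pierre-Cyril Aubin-Frankowski and Alain Bensoussan.
\newblock Operator-valued kernels and control of infinite dimensional dynamic systems.
\newblock In {\em IEEE Conference on Decision and Control}, 2022.

\bibitem{A}
Pierre-Cyril Aubin-Frankowski.
\newblock Linearly constrained linear quadratic regulator from the viewpoint of kernel methods.
\newblock {\em SIAM Journal on Control and Optimization}, 59(4):2693--2716, 2021.

\bibitem{Lions}
Jacques-Louis Lions.
\newblock {\em Optimal Control of Systems Governed by Partial Differential Equations}.
\newblock Springer, 1971.

\bibitem{BMDP}
Alberto Bemporad, Manfred Morari, Vivek Dua, and Efstratios N. Pistikopoulos.
\newblock The explicit linear quadratic regulator for constrained systems.
\newblock {\em Automatica}, 38(1):3--20, 2002.

\bibitem{Hager}
William W. Hager.
\newblock Lipschitz continuity for constrained processes.
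\newblock {\em SIAM Journal on Control and Optimization}, 17(3):321--338, 1979.

\bibitem{CD}
Piermarco Cannarsa and Gabriella Di Blasio.
\newblock A direct approach to infinite dimensional Hamilton--Jacobi equations and applications to convex control with state constraints.
\newblock {\em Differential and Integral Equations}, 8(2):225--246, 1995.

\bibitem{KS}
Maciej Kocan and Pierpaolo Soravia.
\newblock A viscosity approach to infinite-dimensional Hamilton--Jacobi equations arising in optimal control with state constraints.
\newblock {\em SIAM Journal on Control and Optimization}, 36(4):1348--1375, 1998.

\bibitem{CFG}
Alessandro Calvia, Salvatore Federico, and Fausto Gozzi.
\newblock State constrained control problems in Banach lattices and applications.
\newblock {\em SIAM Journal on Control and Optimization}, 59(6):4481--4510, 2021.

\bibitem{Las}
Irena Lasiecka.
\newblock State constrained control problems for parabolic systems: regularity of optimal solutions.
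\newblock {\em Applied Mathematics and Optimization}, 6:1--29, 1980.

\bibitem{CV}
Constantin Christof and Boris Vexler.
\newblock New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints.
\newblock {\em ESAIM: Control, Optimisation and Calculus of Variations}, 27, article 4, 2021.

\bibitem{CMV}
Eduardo Casas, Mariano Mateos, and Boris Vexler.
\newblock New regularity results and improved error estimates for optimal control problems with state constraints.
\newblock {\em ESAIM: Control, Optimisation and Calculus of Variations}, 20(3):803--822, 2014.

\bibitem{Pierre}
Michel Pierre.
\newblock Parabolic capacity and Sobolev spaces.
\newblock {\em SIAM Journal on Mathematical Analysis}, 14(3):522--533, 1983.

\bibitem{ADO}
Wolfgang Arendt, Dominik Dier, and El Maati Ouhabaz.
\newblock Invariance of convex sets for non-autonomous evolution equations governed by forms.
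\newblock {\em Journal of the London Mathematical Society}, 89(3):903--916, 2014.

\bibitem{Aronson}
Donald G. Aronson.
\newblock Bounds for the fundamental solution of a parabolic equation.
\newblock {\em Bulletin of the American Mathematical Society}, 73:890--896, 1967.

\bibitem{CZ}
Alberto P. Calder\'on and Antoni Zygmund.
\newblock Local properties of solutions of elliptic partial differential equations.
\newblock {\em Studia Mathematica}, 20:171--225, 1961.

\bibitem{Brezis}
Ha\"im Brezis.
\newblock \'Equations d'\'evolution du second ordre associ\'ees \`a des op\'erateurs monotones.
\newblock {\em Israel Journal of Mathematics}, 12:51--60, 1972.

\bibitem{Frehse}
Jens Frehse.
\newblock Zum Differenzierbarkeitsproblem bei Variationsungleichungen h\"oherer Ordnung.
\newblock {\em Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 36:140--149, 1971.

\bibitem{Peetre}
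Jaak Peetre.
\newblock {\em New Thoughts on Besov Spaces}.
\newblock Duke University Mathematics Series, 1976.

\end{thebibliography}
\end{document}
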